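# On sparse multi-class classification across a density valley: minimax rates faster than 1/n

Claude

*Autonomous unpublished manuscript*

## Summary

Wang and Shen (2007) gave a symmetric two-class example in which the $L_1$-norm support vector machine converges faster than $1/n$, because the input density vanishes on the decision boundary. We determine how much such a valley is worth without symmetry.

In our model the number of classes is fixed, the Bayes rule is linear in $m$ of $p$ variables, and the best class leads by a fixed gap in probability. The inputs are sub-Gaussian and well conditioned, and every two classes share a boundary. At distance $t$ from it, the density is $t^\beta$ times an unknown $\gamma$-Hölder factor, which may differ on the two sides. With $D=m\log(ep/m)$ and $m$ larger than the number of classes, the minimax excess risk has exact order

$$\frac Dn\quad(0<\beta<1),\qquad \frac{D}{n\log(en/D)}\quad(\beta=1),\qquad \Big(\frac Dn\Big)^{\frac{(\beta+1)(\gamma+1)}{2\gamma+\beta+1}}\quad(\beta>1).$$

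A label-free refinement of a rough pilot classifier attains this rate, given $\gamma$, $m$ and the constants of the model. It runs in polynomial time if the Bayes error is below a constant and $n\gtrsim m\log(ep)$.

The $L_1$-norm machine with the Weston–Watkins loss attains the exponent $2(\beta+1)/(\beta+3)$ by itself when the labels are noiseless, the factor is Lipschitz across the boundary, and the coefficients have $L_1$-norm of order $\sqrt m$. This exponent is optimal for $\beta>1$. Already in one dimension, no convex margin loss with data-independent tuning exceeds it on all analytic valleys of order $\beta>1$.

**Key words:** High dimension, Low-density separation, Margin classification, Minimax rate, Sparsity.

## 1. Introduction

The rate $1/n$ is the usual limit for learning a linear classifier. It is the minimax order for noiseless labels, and bounded noise does not make the problem easier (Massart and Nédélec 2006). The familiar fast rates for kernel machines (Steinwart and Scovel 2007), penalized Lipschitz losses (Alquier, Cottet and Lecué 2019) and sparse multinomial regression (Abramovich, Grinshtein and Levy 2021) do not pass it. The maximum $L_1$-margin classifier can be far slower (Stojanovic, Donhauser and Yang 2022). Audibert and Tsybakov (2007) did pass it with plug-in rules, by using the smoothness of the conditional class probabilities.

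Wang and Shen (2007) found a different mechanism in their study of the $L_1$-norm multi-class support vector machine (L1MSVM). In their two-class example the input density is proportional to $|t|^\beta$, where $t$ is the signed distance to the boundary. With randomly flipped labels they obtained the rate $(\log p/n)^{(\beta+1)/4}$, up to a logarithm. With noiseless labels their exponent stays below $1/2$. They concluded that the marginal distribution matters, and asked how different losses compare.

That example relies on exact symmetry, which puts the hinge risk minimizer on the Bayes boundary. Later bounds on the coefficients (Peng, Wang and Wu 2016) also measure distance to this minimizer. Under label noise it need not give the Bayes rule at all (Awasthi, Balcan, Haghtalab and Urner 2015). The example therefore leaves open whether the fast rate belongs to the valley or to the symmetry.

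We show that it belongs to the valley. Under the assumptions of Section 3.1, Theorem 1 gives the exact minimax rate in $n$, $m$ and $p$. It is polynomially faster than $D/n$ precisely when $\beta>1$, and its exponent is unbounded as $\beta$ and $\gamma$ grow. Theorem 2 gives a procedure that attains it. Theorems 3 and 4 place convex losses in this picture. For noiseless data and a valley that is Lipschitz across the boundary, L1MSVM has the optimal exponent when $\beta>1$. Convex losses with fixed tuning cannot use further smoothness, so their worst-case exponent stays below 2.

Several ingredients have precedents.

- In one dimension, locating a valley amounts to estimating the endpoint of a distribution. The change of regime at $\beta=1$ is classical there (Woodroofe 1972; Smith 1985), and the trade-off behind our exponent is that of Hall (1982).
- Horowitz (1992) used higher-order kernels to estimate a hyperplane from labels.
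- Shrinking bands and hard thresholding come from Awasthi, Balcan and Long (2017), Zhang, Shen and Awasthi (2020), and Jain, Tewari and Kar (2014).
- Ben-David, Lu, Pál and Sotáková (2009) proved that low-density separators can be learned consistently.

To our knowledge, the minimax theorem for classification, its dependence on the dimension, and the two results on convex losses are new.

Section 2 describes the procedure and Section 3 states the theory. Section 4 discusses its scope, and Section 5 contains the proofs.

## 2. Methodology

We observe $n$ independent copies of $(X,Y)$, with $Y\in\{1,\dots,k\}$ and $X=(X^{(0)},\dots,X^{(p)})$. The coordinate $X^{(0)}=1$ carries the intercept. Coefficients $\Theta=(\theta_1,\dots,\theta_k)$ with $\sum_a\theta_a=0$ define the rule $\Phi_\Theta(x)=\arg\max_a\theta_a^Tx$, with ties going to the smallest index. We write $\|\cdot\|$ for the Euclidean norm, $P_n$ for a sample average, and $J(\Theta)=\sum_a\sum_{j\ge1}|\theta_{aj}|$.

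L1MSVM with the loss of Weston and Watkins (1999) solves

$$\min_{J(\Theta)\le s}P_nV(\Theta),\qquad V(\Theta)=\sum_{b\ne Y}\big[1-(\theta_Y-\theta_b)^TX\big]_+ .\tag{1}$$

This is the first of the three losses considered by Wang and Shen. For $k=2$ all three agree after rescaling $s$.

### 2.1 Motivation

Consider a density $t^\beta g(t)$ on one side of a boundary at $t=0$. About $nh^{\beta+1}$ observations lie within distance $h$ of it. Fitting the power law to them locates the boundary with random error $h(nh^{\beta+1})^{-1/2}$ and bias $h^{1+\gamma}$.

For $\beta<1$ the random error increases with $h$, so the nearest observations are the most useful. For $\beta>1$ it decreases with $h$. The boundary can then be located far more precisely than the width of the empty gap in the sample. An error $\delta$ in location costs only $\delta^{\beta+1}$ in risk.

### 2.2 The valley classifier

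Fix a smooth nonzero function $K_0\ge0$ supported in $(1,2)$. For $\alpha>0$ put

$$K^\circ_\alpha=\prod_{0\le j<\gamma}\Big(t\frac{d}{dt}+\alpha+j+1\Big)K_0 ,$$

where $j$ runs over integers. Integration by parts gives, for every real $r$,

$$\int K_\alpha^\circ(t)\,t^r\,dt=\prod_{0\le j<\gamma}(\alpha+j-r)\int K_0(t)\,t^r\,dt .\tag{2}$$

Hence a multiple $K_\alpha$ of $K^\circ_\alpha$ satisfies

$$\int K_\alpha(t)\,t^{\alpha+j}\,dt=0\quad(0\le j<\gamma),\qquad -\alpha\int K_\alpha(t)\,t^{\alpha-1}\,dt=1 .\tag{3}$$

The procedure maintains a unit vector $v_{ab}=-v_{ba}$ for each pair of classes. Let $L$ be the constant of Section 3.1. Let $\chi$ be smooth and nondecreasing, equal to 0 below $1/(4L)$ and to 1 above $1/(2L)$. For $a<b$ define

$$\chi_{ab}(x)=\prod_{l\ne a,b}\chi(v_{al}^Tx),\qquad \psi_{ab,h}(x)=h^{-\beta}K_\beta(v_{ab}^Tx/h)\,\chi_{ab}(x)\,x .\tag{4}$$

The factor $\chi_{ab}$ removes the part of the hyperplane that runs through other classes.

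**Step 1.** Fit a pilot $\hat\Theta$ on half of the sample. Let $v_{ab}$ be the direction of $\hat\theta_a-\hat\theta_b$, chosen arbitrarily if this difference is zero.

**Step 2.** At stage $j=0,1,\dots$, put $\delta_j=\rho^j\delta_0$ and take $n_j$ unused inputs. For each $a<b$, let $\psi_{ab}$ be the average of $\psi_{ab,h}$ over a set $\mathcal H$ of bandwidths. Form $v_{ab}-\tau P_{n_j}\psi_{ab}$, keep its $m'$ largest coordinates in absolute value, and normalize.

**Step 3.** Accept the new vector if it is defined and lies within $2\delta_j$ of the old one. Otherwise keep the old one.

**Step 4.** Stop when the remaining inputs cannot fill a batch. Assign $x$ to the class $a$ with $v_{ab}^Tx>0$ for all $b\ne a$, or to class 1 if there is none.

### 2.3 Tuning and computational issues

The constants $\tau,\rho,\varepsilon,\delta_0$, $m'/m$ and $A$ are chosen in the proofs. For small $\delta$ define

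$$\omega(\delta)=\begin{cases}\delta^{\beta+1},&\beta<1,\\ \delta^2\log(1/\delta),&\beta=1,\\ \delta^{(2\gamma+\beta+1)/(\gamma+1)},&\beta>1.\end{cases}$$

This will measure the information in one observation about a displacement of size $\delta$. The batch sizes are

$$n_j=\Big\lceil A\,\frac{D+\log_+(n\omega(\delta_j)/D)}{\omega(\delta_j)}\Big\rceil,\qquad D=m\log(ep/m).\tag{5}$$

At a stage with $\delta_j=\delta$, call $h$ *admissible* if $\delta/\varepsilon\le h\le H$, where $H=(\varepsilon\delta)^{1/(1+\gamma)}$. We take $\mathcal H=\{\delta/\varepsilon\}$ for $\beta<1$ and $\mathcal H=\{H\}$ for $\beta>1$. For $\beta=1$ we take all admissible powers of two.

*Unknown $\beta$.* Suppose only that $\beta\in[\beta_1,\beta_2]\subset(1,\infty)$. Split each batch in half. On the first half, compute the average of $K^\circ_\alpha(v_{12}^TX/H)\chi_{12}(X)$, which is a polynomial in $\alpha$. Let $\hat\beta$ be its largest real root, clipped to $[\beta_1,\beta_2]$, or $\beta_2$ if there is no such root. On the second half, perform the update with $\hat\beta$ in (4) and $\mathcal H=\{\varepsilon H\}$. In (5), use the estimate from the preceding stage, and $\beta_2$ at stage 0.

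Steps 2–4 use no labels and make one pass through the data.

## 3. Statistical learning theory

### 3.1 Framework

Fix $k\ge2$, $\beta,\gamma>0$ and $L\ge1$. Positive constants $c,C$ depend only on these quantities and may change from line to line. For unknown $\beta$ they depend on $\beta_1,\beta_2$ instead of $\beta$.

The $\gamma$-Hölder norm of a function bounds its derivatives of orders $0,\dots,\lceil\gamma\rceil-1$ and the $(\gamma-\lceil\gamma\rceil+1)$-Hölder constant of the last one. A random vector $X$ is *$L$-sub-Gaussian* if $E\exp\{(\nu^TX)^2/L^2\}\le2$ for every unit vector $\nu$.

**Assumption A (sparse Bayes rule).** There is a $\Theta^*$ that uses at most $m$ variables besides the intercept, with $\sigma_{ab}=\|\theta_a^*-\theta_b^*\|\in[1/L,L]$ for $a\ne b$. The rule $\Phi^*=\Phi_{\Theta^*}$ satisfies, almost surely,

$$P(Y=\Phi^*(X)\mid X)\ge P(Y=b\mid X)+1/L\qquad\text{for all }b\ne\Phi^*(X).$$

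The input $X$ is $L$-sub-Gaussian.

Put $v^*_{ab}=(\theta^*_a-\theta^*_b)/\sigma_{ab}$ and $T_{ab}(x)=v_{ab}^{*T}x$. The *band* of the pair $a,b$ is $\{x:\Phi^*(x)\in\{a,b\},\ |T_{ab}(x)|\le1/L\}$.

**Assumption B (valley).** For each $a<b$, the law of $X$ restricted to the band is the image of

$$|t|^\beta g(t,z)\,dt\,\mu(dz),\qquad |t|\le1/L,$$

under $(t,z)\mapsto z+t\,d_\pm(z)$, where $\pm$ is the sign of $t$. The objects $\mu$, $g\ge0$ and $d_\pm$ are unknown, may depend on the pair, and satisfy the following.

1. The measure $\mu$ is an $L$-sub-Gaussian law on $\{z:z^{(0)}=1,\ T_{ab}(z)=0\}$. Also $d_\pm^{(0)}=0$, $T_{ab}(d_\pm)=1$ and $\|d_\pm\|\le L$.
2. The function $g(\cdot,z)$ has $\gamma$-Hölder norm at most $L$ on each of $[-1/L,0)$ and $(0,1/L]$.
3. On some set $Z$ we have $g(\cdot,z)\ge1/L$ and $T_{al}(z)\ge1/L$ for all $l\ne a,b$. Moreover $\int_Z(u^Tz)^2\,d\mu\ge\|u\|^2/L$ for all $u\perp v^*_{ab}$.

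Condition 3 says that every two classes share a piece of boundary on which the design is well conditioned. The factor $g$ may jump across the boundary and need not be smooth along it. The class probabilities need not be smooth, and none of them has to exceed $1/2$.

Let $\mathcal P$ be the class of distributions satisfying A and B. Let $\mathcal P_0\subset\mathcal P$ be the subclass in which

$$Y=\Phi^*(X),\qquad g(0+,z)=g(0-,z),\qquad J(\Theta^*)\ge\sqrt m/L .$$

For bounded $m$, the last condition holds automatically after enlarging $L$.

Write $\mathrm{Err}(\Phi)=P(\Phi(X)\ne Y)$ and $e(\Phi)=\mathrm{Err}(\Phi)-\mathrm{Err}(\Phi^*)$. By Assumption A,

$$L^{-1}P(\Phi\ne\Phi^*)\le e(\Phi)\le P(\Phi\ne\Phi^*).\tag{6}$$

For $n\ge D$ put

$$r_n=\begin{cases}D/n,&\beta<1,\\ D/\{n\log(en/D)\},&\beta=1,\\ (D/n)^{\kappa},&\beta>1,\end{cases}\qquad \kappa=\frac{(\beta+1)(\gamma+1)}{2\gamma+\beta+1}.$$

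### 3.2 Preliminary results: Conversion and contraction

The first lemma converts between errors in direction and errors in classification, with constants free of $m$ and $p$.

**Lemma 1.** *Let $P\in\mathcal P$.*

*(i) If $v$ is a unit vector with $\|v-v_{ab}^*\|\le\delta$, then $P(\Phi^*(X)=a,\ v^TX\le0)\le C\delta^{\beta+1}$.*

*(ii) For each $\delta_0>0$ there is an $\epsilon_0>0$, depending only on $\delta_0,k,\beta,L$, with the following property. If $P(\Phi_\Theta\ne\Phi^*)\le\epsilon_0$, then every $\theta_a-\theta_b$ with $a\neq b$ is nonzero and its direction is within $\delta_0$ of $v_{ab}^*$.*

**Lemma 2.** *The constants $\tau,\varepsilon,\delta_0,m'/m$ and $\rho<1$ can be chosen so that the following holds on $\mathcal P$. Suppose a stage with parameter $\delta\le\delta_0$ starts with $\max\|v_{ab}-v^*_{ab}\|\le\delta$ and uses $N\ge CD/\omega(\delta)$ inputs. Then, with probability at least $1-Ce^{-cN\omega(\delta)}$, it ends with $\max\|v_{ab}-v^*_{ab}\|\le\rho\delta$.*

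*The same holds for the version with unknown $\beta$, where in addition $|\hat\beta-\beta|\le C\delta^{\gamma/(1+\gamma)}$ on that event.*

### 3.3 Main result I: The minimax rate

**Theorem 1.** *Let $L$ be large enough in terms of $k,\beta,\gamma$. For $k<m\le p$ and $n\ge D$,*

$$c\,r_n\le\inf_{\hat\Phi}\sup_{P\in\mathcal P}E\,e(\hat\Phi)\le C\,r_n ,$$

*where the infimum is over all classifiers based on the sample. Moreover, every such classifier has $e(\hat\Phi)\ge c\,r_n$ with probability at least $1/2$ under some $P\in\mathcal P_0$.*

Since $\kappa=1+\gamma(\beta-1)/(2\gamma+\beta+1)$, both depth and regularity are needed. For $\beta>1$ the exponent tends to 1 as $\gamma\to0$ and to $(\beta+1)/2$ as $\gamma\to\infty$.

**Theorem 2.** *Let $P\in\mathcal P$, $1\le m\le p$ and $n\ge D$. With suitable tuning constants, the valley classifier satisfies $E\,e(\hat\Phi)\le Cr_n$ in each of the following cases.*

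*(a) The pilot minimizes the training error over linear rules that use at most $m$ variables.*

*(b) The pilot is L1MSVM (1) with $s$ a suitable multiple of $\sqrt m$, and in addition $\mathrm{Err}(\Phi^*)\le c$ and $n\ge Cm\log(ep)$.*

*Both statements hold for the version with unknown $\beta\in[\beta_1,\beta_2]\subset(1,\infty)$.*

In case (b) the whole procedure is one linear program followed by one pass through the data. By comparison, without assumptions on the inputs, even three-class random label noise is hard for statistical query algorithms (Diakonikolas, Ma, Ren and Tzamos 2025).

In case (a) the proof shows that $C(D+\log n)$ labels suffice, and the other observations may be unlabeled. Castelli and Cover (1995) found a similar division of labor for identifiable mixtures.

### 3.4 Main result II: What convex losses attain

**Theorem 3.** *Let $P\in\mathcal P_0$ with $\gamma=1$. For $B\ge C$, take*

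$$s=\sqrt m\,\Big(\frac{n}{Bm\log(ep)}\Big)^{1/(\beta+3)} .$$

*With probability at least $1-(ep)^{-cB}$, every solution $\hat\Theta$ of (1) satisfies*

$$e(\Phi_{\hat\Theta})\le C\Big(\frac{Bm\log(ep)}{n}\Big)^{2(\beta+1)/(\beta+3)} .$$

For $\beta>1$ and $k<m\le\sqrt p$, this matches the lower bound in probability of Theorem 1.

The next result shows that another convex loss cannot improve the exponent. Take $p=1$ and labels $\pm1$. Let $V_0$ be convex, nonincreasing, nonconstant and bounded below, and consider minimizing $\sum_iV_0(y_i(wx_i+w_0))$ over $|w|\le s$.

Suppose both labels occur and the positive points lie to the right of the negative ones. Then some solution has $w=s$, because adding a separating function increases no term. Let $\hat t$ be the midpoint of the interval of minimizers of $\sum_iV_0(sy_i(x_i-t))$. If only one label occurs, let $\hat t$ be the sample mean. Put $\hat\Phi(x)=\operatorname{sign}(x-\hat t)$.

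**Theorem 4.** *Let $\beta>1$. There are two fixed noiseless distributions with boundary $0$, each with density $|x|^\beta$ times a positive analytic function on an interval, for which the following holds. For every $n$, and all $V_0$ and $s>0$ that may depend on $n$ but not on the data,*

$$e(\hat\Phi)\ge c\,n^{-2(\beta+1)/(\beta+3)}$$

*with probability at least $3/8$ under one of the two.*

On both distributions, Theorem 2 gives every exponent below $(\beta+1)/2$.

### 3.5 Illustrative examples

**The example of Wang and Shen.** After centering, the variables are independent with density proportional to $|x|^\beta$ on $[-1/2,1/2]$. The label is the sign of $X^{(1)}$, flipped with a constant probability below $1/2$. Assumption B holds for every $\gamma$, with $g$ constant. Centering does not affect (1), since the intercept is free.

For $\beta>1$, the exponents of $\log p/n$ compare as follows. The first row ignores logarithmic factors.

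| | Noiseless labels | Flipped labels |
|---|---|---|
| Wang and Shen (2007) | $(\beta+1)/(2\beta+4)$ | $(\beta+1)/4$ |
| L1MSVM, Theorem 3 | $2(\beta+1)/(\beta+3)$ | not covered |
| Valley classifier, Theorem 2(a) | any value below $(\beta+1)/2$ | any value below $(\beta+1)/2$ |

**Smooth densities.** Let $k=2$ and let $m$ be fixed. Suppose the relevant variables have a compactly supported density of Hölder smoothness $r>2$ that vanishes on the Bayes hyperplane. Suppose also that its second normal derivative is not identically zero there. Let the other variables be standardized, uniformly bounded, and independent of each other and of the relevant ones.

Taylor's formula gives Assumption B with $\beta=2$, $\gamma=r-2$ and $g$ continuous at $0$. Thus the power law follows from smoothness, and the exponent is $3(r-1)/(2r-1)>1$. For $r=3$ and noiseless labels, L1MSVM converges at the rate $(\log(ep)/n)^{6/5}$.

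## 4. Summary

Under Assumptions A and B, a density valley of order $\beta>1$ gives a minimax rate faster than $1/n$. No symmetry is needed, and the dimension enters only through $m\log(ep/m)$. In the noiseless subclass $\mathcal P_0$, L1MSVM uses one degree of smoothness optimally. Convex margin losses with fixed tuning can use no more than that.

The procedures use $m$, $\gamma$ and $L$, and we have not proved adaptation to them. We have also assumed that all pairs of classes meet, with a common order $\beta$. Polynomial running time is established only for small Bayes error.

## 5. Appendix: technical proofs

We state three auxiliary lemmas, then prove the theorems, and finally prove all the lemmas.

Conditions 1 and 3 of Assumption B and the Paley–Zygmund inequality give

$$\mu\{z\in Z:|u^Tz|\ge c\|u\|\}\ge c\qquad(u\perp v^*_{ab}).\tag{7}$$

In particular $\mu(Z)\ge c$. It follows that $P(\Phi^*=a)\ge c$ and $P(Y=a)\ge c$ for every class $a$.

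**Lemma 3.** *Let $a<b$ and $\max_l\|v_{al}-v^*_{al}\|\le\delta\le h\le c$. For a smooth $K$ supported in $(1,2)$, let $\psi^K$ be $\psi_{ab,h}$ with $K$ in place of $K_\beta$. There is a symmetric matrix $\Sigma$, depending only on $P$ and the pair, with $\Sigma v^*_{ab}=0$, all other eigenvalues in $[c,C]$, and $\Sigma_{00}\ge c$, such that:*

*(i) $E|\nu^T\psi^K|^q\le(C\|K\|_\infty)^q\,q!\,h^{\beta+1-\beta q}$ for unit $\nu$ and integers $q\ge1$;*

*(ii) $\|E\psi^{K_\beta}-\Sigma(v_{ab}-v^*_{ab})\|\le C(h^{1+\gamma}+\delta^2/h)$;*

*(iii) coordinate $0$ of $h^{-1}E\psi^K$ is within $C\|K\|_\infty(h^{\min(\gamma,1)}+\delta/h)$ of $\Sigma_{00}\int K(t)t^\beta dt$.*

**Lemma 4.** *Let $\mathcal A$ be an event determined by $(X,Y)$, with $E[1_{\mathcal A}e^{|X^{(j)}|}]\le C\pi$ for all $j$. Let $\ell(u;X,Y)$ be 1-Lipschitz in $u$, and zero both at $u=0$ and off $\mathcal A$. If $0<\epsilon\le1$ and $n\pi\epsilon^2\ge C\log(ep)$, then with probability at least $1-e^{-cn\pi\epsilon^2}$,*

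$$\sup_{\|\Delta\|_1\le r}\big|(P_n-P)\,\ell(\Delta^TX;X,Y)\big|\le\epsilon\pi r .$$

The lower bounds move the bottom of a valley while leaving most of it in place. Let $q_0(t)=\frac{\beta+1}2|t|^\beta$ on $[-1,1]$. Let $\varphi:\mathbb R\to[0,1]$ be smooth, equal to 1 on $[-1,1]$ and to 0 outside $[-2,2]$. Fix a small constant $\xi_0$. For $0<|\xi|\le\xi_0$ put

$$h=4|\xi|^{1/(1+\gamma)},\qquad \Psi_\xi(t)=t-\xi\varphi(t/h),\qquad q_\xi=(q_0\circ\Psi_\xi)\,\Psi_\xi' .$$

For $|\xi|>\xi_0$ put $q_\xi(t)=q_0(t-\xi)$. Let $Q_\xi$ be the law of $(t,\operatorname{sign}(t-\xi))$ when $t$ has density $q_\xi$.

**Lemma 5.** *(i) On $|t-\xi|\le1/2$, the ratio $q_\xi(t)/|t-\xi|^\beta$ is at least $c$ and has $\gamma$-Hölder norm at most $C$.*

*(ii) For each $0<\delta\le\xi_0$ there is a law $R_\delta$ such that, for all $\xi$,*

$$\mathrm{KL}(Q_\xi\|R_\delta)\le C\omega(\delta)(1+|\xi|/\delta)^{2\beta+3}.$$

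**Proof of Theorem 2.** We may assume that $D/n$ is small, since otherwise the bound is trivial. Define $\delta_*$ by $\omega(\delta_*)=D/n$. Then $\delta_*^{\beta+1}\asymp r_n$.

*Refinement.* Suppose the pilot directions are within $\delta_0$ of the true ones. Put $x_j=n\omega(\delta_j)/D$. Since $\omega(\delta)/\delta$ is increasing, $x_j\ge\delta_j/\delta_*$ whenever $\delta_j\ge\delta_*$. For these stages (5) gives

$$n_j\le CAn\,\frac{1+\log x_j}{x_j}\le CAn\,(\delta_*/\delta_j)^{1/2}.$$

These bounds form a geometric sequence. Hence all stages with $\delta_j\ge C'\delta_*$ fit into half of the sample, where $C'$ depends on $A$.

By Lemma 2, such a stage is the first to fail with probability at most $Cx_j^{-cA}\le C(\delta_*/\delta_j)^{cA}$. In that event Step 3 bounds the final error in direction by $\delta_j+2\sum_{i\ge j}\delta_i\le C\delta_j$. If none of these stages fails, the same argument bounds it by $C\delta_*$.

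A point with $\Phi^*(x)=a$ is assigned to another class only if $v_{ab}^Tx\le0$ for some $b$. Take $A$ large, with $cA>\beta+1$. Lemma 1(i) and (6) then bound the expected excess risk by

$$C\delta_*^{\beta+1}+C\sum_{j:\,\delta_j\ge\delta_*}(\delta_*/\delta_j)^{cA}\,\delta_j^{\beta+1}\le Cr_n .$$

For unknown $\beta$, consider the stages up to the first failure. The value of $\omega(\delta_j)$ used in (5) is within a constant factor of the true one. This follows from the bound on $\hat\beta$ in Lemma 2 for $j\ge1$, and from the constancy of $\delta_0$ for $j=0$. The argument is therefore unchanged.

By Lemma 1(ii), it remains to show that $P(\Phi_{\hat\Theta}\ne\Phi^*)\le\epsilon_0$ except with probability $Cr_n$. In the rest of this proof $P_n$ refers to the pilot sample.

*Pilot (a).* The sparse linear rules produce at most $\binom pm(Cn/m)^{Cm}$ error patterns on $n$ points. The Vapnik–Chervonenkis inequality and (6) give the claim for $n\ge CD$, with failure probability $Ce^{-cn}$.

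*Pilot (b).* The zero-sum constraint gives $\|\theta_a^*\|\le L$. Thus $\lambda\Theta^*$ is feasible when $s=\lambda kL\sqrt m$. Use Assumption B on $\{Y=\Phi^*\}$ and Cauchy–Schwarz on its complement. For $\lambda\ge L^2$ this gives

$$EV(\lambda\Theta^*)\le C\lambda^{-(\beta+1)}+C\lambda\sqrt{\mathrm{Err}(\Phi^*)} .$$

Choose $\lambda$ large and then the bound on $\mathrm{Err}(\Phi^*)$ small, so that $EV(\lambda\Theta^*)+\mathrm{Err}(\Phi^*)\le\epsilon_0/2$.

Next we bound the intercepts. Apply Lemma 4 with $\ell=u1_{\{Y=a\}}$. Except with probability $Ce^{-cn}$, every class has sample frequency at least $c$ and a sample mean with $\|\bar X_a\|_\infty\le C$. Since $P_nV(\hat\Theta)\le P_nV(0)=k-1$, Jensen's inequality gives $(\hat\theta_a-\hat\theta_b)^T\bar X_a\ge-C$ for all $a\ne b$. Hence the intercepts differ by at most $Cs$, and $\|\hat\theta_a-\hat\theta_b\|_1\le Cs$.

Now apply Lemma 4 with $\ell=([1-u]_+-1)1_{\{Y=a\}}$, $\pi=1$, $r=Cs$ and $\epsilon=c\epsilon_0/s$. Except with probability $Ce^{-cn/m}\le Cr_n$, we get $EV(\hat\Theta)\le EV(\lambda\Theta^*)+\epsilon_0/2$. Since $V$ dominates the 0–1 loss,

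$$P(\Phi_{\hat\Theta}\ne\Phi^*)\le EV(\hat\Theta)+\mathrm{Err}(\Phi^*)\le\epsilon_0 .\qquad\square$$

**Proof of Theorem 1.** The upper bound is Theorem 2(a). We prove the lower bound.

*Construction.* Put $m_0=\max(k,\lfloor m/2\rfloor)$ and let $\delta$ be small. Consider vectors $u$ with $\|u\|\le\delta$ that are supported on at most $m-m_0$ of the last $p-m_0$ variables. By the Varshamov–Gilbert bounds (Massart 2007, Chapter 4), they contain a $c\delta$-separated set $\mathcal U$ with $\log|\mathcal U|\ge\max(cD,\log16)$.

For $u\in\mathcal U$ define $P_u$ as follows. The last $p-k$ variables form a vector $\zeta$ of independent random signs. Put $\xi=u^T\zeta$. The scores are $x^{(1)}-\xi$ for class 1 and $x^{(a)}$ for classes $a\ge2$, centered to sum to zero. The label is the class with the largest score.

Given $\zeta$, draw a pair $a<b$ uniformly if $|\xi|\le\xi_0$, and take the pair $(1,2)$ otherwise. Draw $y\in\mathbb R^k$ with $y_a=y_b$ uniform on $[4,5]$ and the other coordinates independent and uniform on $[0,1]$. Draw $t$ from $q_\xi$ if $a=1$, and from $q_0$ otherwise. The first $k$ variables are $y+te_a$.

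*Membership in $\mathcal P_0$.* Before centering, the winning score is at least 4, and classes outside the drawn pair score at most 2. So the band of a pair receives mass only when that pair is drawn.

Take $z$ to be the point at which the two scores agree, $d_\pm=\sigma_{ab}e_a$, and $Z=\{|\xi|\le\xi_0\}$. Lemma 5(i) gives all conditions on $g$, including continuity at $0$. Both $X$ and $z$ are sums of a bounded vector and a bounded linear image of $\zeta$, so they are sub-Gaussian.

At $u=0$, the matrix $\int_Zzz^Td\mu$ has kernel spanned by $v_{ab}^*$, and its other eigenvalues are at least $c$. For $\|u\|\le\delta$, this matrix changes by $O(\delta)$ in operator norm, because $P(|\xi|>\xi_0)\le2e^{-c/\delta^2}$. The vector $v^*_{ab}$ also changes by $O(\delta)$. Condition 3 follows.

Finally, apply a fixed rotation to the first $m_0$ variables that makes all entries of $e_1-e_2$ equal in size. This preserves the other conditions and gives $J(\Theta^*)\ge c\sqrt m$.

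*Separation.* Let $u\ne u'$, and suppose $|\xi|,|\xi'|\le\xi_0$ and the pair is $(1,2)$. The two Bayes rules disagree for $t$ between $\xi$ and $\xi'$. On the middle third of that interval both densities are at least $c|\xi-\xi'|^\beta$. Hence, for any rule $\Phi$, Khintchine's inequality gives

$$e_u(\Phi)+e_{u'}(\Phi)\ge cE\big[|\xi-\xi'|^{\beta+1};\ |\xi|,|\xi'|\le\xi_0\big]\ge c\delta^{\beta+1}.\tag{8}$$

*Information.* An observation is a fixed function of $\zeta$, the pair, $y$, $t$ and the winning side. Define a reference law $R$ by always drawing the pair uniformly, and drawing $t$ and the side from $R_\delta$. By the chain rule and Lemma 5(ii),

$$\mathrm{KL}(P_u\|R)\le C\omega(\delta)E(1+|\xi|/\delta)^{2\beta+3}+CP(|\xi|>\xi_0)\le C\omega(\delta).$$

Choose $\delta$ so that $\omega(\delta)$ is a small multiple of $D/n$. Then $\delta^{\beta+1}\asymp r_n$ and $n\,\mathrm{KL}(P_u\|R)\le\frac14\log|\mathcal U|$. By Fano's inequality, every estimator of $u$ errs with probability at least $1/2$ for some $u$. Apply this to the minimizer of $u\mapsto e_u(\hat\Phi)$ and use (8). $\square$

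**Proof of Theorem 3.** Put $h=J(\Theta^*)/s$. Then $h^{\beta+3}\asymp Bm\log(ep)/n$, and we may assume that $h$ is small. Let $R$ be a large constant. We show that, with the stated probability,

$$P_nV(\Theta^*/h+U)>P_nV(\Theta^*/h)\tag{9}$$

whenever $\Theta^*/h+U$ is feasible and $\|U\|=Rh$. By convexity, (9) gives $\|h\hat\Theta-\Theta^*\|\le Rh^2$. Lemma 1(i) then yields $e(\Phi_{\hat\Theta})\le Ch^{2(\beta+1)}$, as required.

*Geometry.* Since $J(\Theta^*/h)=s$, feasibility implies $\|U\|_1\le C\sqrt m\,\|U\|$. Write

$$\Delta_{ab}=U_a-U_b=\lambda_{ab}(\theta_a^*-\theta_b^*)+\Delta_{ab}^\perp,\qquad \Delta^\perp_{ab}\perp v^*_{ab},\qquad N=\max\|\Delta_{ab}^\perp\| .$$

For $a<b<l$, the identity $\Delta_{ab}-\Delta_{al}+\Delta_{bl}=0$ gives

$$\big\|(\lambda_{ab}-\lambda_{bl})(\theta^*_a-\theta^*_b)+(\lambda_{bl}-\lambda_{al})(\theta^*_a-\theta^*_l)\big\|\le3N .$$

The vector $v^*_{al}$ is at distance at least $c$ from the line spanned by $v^*_{ab}$. Indeed, $T_{al}\ge1/L$ and $T_{ab}=0$ on $Z$, while $\mu(Z)\ge c$ and $\mu$ is sub-Gaussian. Hence all the $\lambda_{ab}$ agree up to $CN$.

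The zero-sum constraint now gives $U=\lambda\Theta^*+U'$ with $\|U'\|\le CN$. If $\lambda>0$, feasibility restricted to the support of $\Theta^*$ gives $\lambda J(\Theta^*)\le\sqrt{km}\,\|U'\|$. Therefore

$$\lambda\le CN,\qquad |\lambda|\ge cRh-CN .\tag{10}$$

*The increment.* For $Y=a$ and $b\ne a$, put $M=1-\sigma_{ab}T_{ab}(X)/h$ and $\xi=\Delta_{ab}^TX$. The corresponding term of $V$ changes by

$$[M-\xi]_+-[M]_+=-\xi1_{\{M>0\}}+\mathrm{Rem}.$$

Here $\mathrm{Rem}\ge0$, and $\mathrm{Rem}=|\xi|-|M|$ when $M$ lies between $0$ and $\xi$. The change is nonnegative outside $\mathcal A_{ab}=\{Y=a,\ T_{ab}(X)\le2h/\sigma_{ab}\}$, so we may restrict it to $\mathcal A_{ab}$.

The linear terms have total expectation $-\sum_{a<b}\Delta_{ab}^TG_{ab}$, where

$$G_{ab}=\iint_0^{h/\sigma_{ab}}t^\beta\big\{(z+td_+)g(t,z)-(z-td_-)g(-t,z)\big\}\,dt\,d\mu .$$

Since $g$ is Lipschitz across $0$, we have $\|G_{ab}\|\le Ch^{\beta+2}$. Also $v_{ab}^{*T}G_{ab}\ge ch^{\beta+2}$. By (10), the linear terms contribute at least $h^{\beta+2}(cRh-CN)$.

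For the remainder, take a pair attaining $N$ and suppose $N\ge h$. By (7), $|\Delta_{ab}^Tz|\ge c_1N$ on a subset of $Z$ of measure at least $c$. On $\mathcal A_{ab}$, the variable $\xi$ differs from $\Delta_{ab}^Tz$ by at most $CRh^2\le c_1N/2$.

Consider the values of $t$ for which $M$ has the sign of $\Delta_{ab}^Tz$ and $|M|\le c_1N/4$. They form an interval of length at least $cNh$, on which $t\asymp h$ and $\mathrm{Rem}\ge c_1N/4$. Thus the remainder contributes at least $ch^{\beta+1}(N^2-h^2)$. This bound is trivially true for $N<h$ as well.

Minimizing over $N$, the expected restricted increment is at least $h^{\beta+3}(cR-C)$.

*Fluctuation.* Apply Lemma 4 to each $\mathcal A_{ab}$ with $\pi=h^{\beta+1}$, $r=C\sqrt m\,Rh$ and $\epsilon=c_2h/\sqrt m$. Its condition holds for large $B$. With probability at least $1-(ep)^{-cB}$, the total fluctuation is at most $Cc_2Rh^{\beta+3}$. Taking $c_2$ small and $R$ large proves (9). $\square$

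**Proof of Theorem 4.** For fixed labels, $\hat t$ is translation equivariant. It is also nondecreasing in each $x_i$. Indeed, the one-sided derivatives in $t$ of $V_0(sy_i(x_i-t))$ are nonincreasing in $x_i$, so both endpoints of the interval of minimizers are nondecreasing. We use only these two properties.

Let $t_1,\dots,t_n$ be independent with density $q_0$, and let $y_i=\operatorname{sign}t_i$. The two distributions are $Q_0$ and the law $Q'$ of $(t_i+t_i^2/4,\,y_i)$.

Use Lemma 5 with $\gamma=1$ and $\xi=-\delta$, where $\delta$ is a small multiple of $n^{-2/(\beta+3)}$. Then $n\omega(\delta)$ is small. Pinsker's inequality, applied twice with $R_\delta$, shows that $Q_\xi^n$ and $Q_0^n$ are within $1/4$ in total variation.

The points $x_i=\Psi_\xi^{-1}(t_i)$ with labels $y_i$ form a sample from $Q_\xi$. They satisfy

$$x_i+\delta=t_i+\delta\{1-\varphi(x_i/h)\}\le t_i+t_i^2/4 .$$

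To see the inequality, note that the braces vanish unless $|x_i|>h$, and in that case $|t_i|\ge h/2=2\sqrt\delta$. Monotonicity and equivariance now give

$$Q'^{\,n}(\hat t\ge\delta/2)\ge Q_\xi^n(\hat t\ge-\delta/2)\ge Q_0^n(\hat t\ge-\delta/2)-1/4 .$$

So $|\hat t|\ge\delta/2$ with probability at least $3/8$ under $Q_0$ or under $Q'$. On that event the error is at least $c\delta^{\beta+1}$. $\square$

It remains to prove the lemmas.

**Proof of Lemma 1.** (i) We may assume $\delta\le1/(2L)$. In the band, $v^Tx=v^Tz+t\,v^Td_\pm$ with $v^Td_\pm\ge1/2$. The event therefore requires $|t|\le2|v^Tz|$. Since $v^Tz=(v-v^*_{ab})^Tz$, this part has probability at most $C\int|v^Tz|^{\beta+1}d\mu\le C\delta^{\beta+1}$. Outside the band the event requires $|(v-v^*_{ab})^TX|\ge1/L$, which has probability at most $2e^{-c/\delta^2}$.

(ii) If $\theta_a=\theta_b$, one of the two classes is never predicted, and $P(\Phi_\Theta\ne\Phi^*)\ge c$. Otherwise let $v$ be the direction of $\theta_a-\theta_b$, and let $u$ be its component orthogonal to $v_{ab}^*$. Fix a small $\delta_1\le\delta_0/2$.

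Suppose $\|u\|\ge\delta_1$. By (7), on a subset of $Z$ of measure at least $c$, the function $v^T(z+td_\pm)$ keeps a strict sign for $|t|\le c\delta_1$. One side is then misclassified, so $P(\Phi_\Theta\ne\Phi^*)\ge c\delta_1^{\beta+1}$.

Suppose $\|u\|<\delta_1$. Then $v$ is within $2\delta_1$ of $v_{ab}^*$ or of $-v_{ab}^*$. In the second case, part (i) applied to $-v$ gives $P(\Phi_\Theta\ne\Phi^*)\ge P(\Phi^*=a)-C\delta_1^{\beta+1}\ge c$. A small enough $\epsilon_0$ leaves only the first case. $\square$

**Proof of Lemma 3.** Write $v=v_{ab}$. Suppose $\psi^K(x)\ne0$ and $|(v_{al}-v^*_{al})^Tx|<1/(4L)$ for all $l\neq a$. Then $T_{al}(x)>0$ for $l\ne a,b$, and $|T_{ab}(x)|\le1/L$, so $x$ is in the band. The rest of the support of $\psi^K$ thus has probability at most $Ce^{-c/\delta^2}$. By Cauchy–Schwarz and $h\ge\delta$, its contribution is absorbed in all three bounds.

In the band, fix $z$ and a unit vector $\nu$. Put $\xi=v^Tz$, $\lambda_\pm=v^Td_\pm=1+O(\delta)$ and $M=1+|\nu^Tz|$. Under $\mu$, both $\xi/\delta$ and $M$ are sub-Gaussian. The kernel $K((\xi+\lambda_\pm t)/h)$ vanishes outside a set of $t$ of length at most $Ch$, on which $|t|\le C(h+|\xi|)$. The band therefore contributes at most

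$$(C\|K\|_\infty)^q\,h^{1-\beta q}\int M^q(h+|\xi|)^\beta\,d\mu$$

to the $q$th moment. Cauchy–Schwarz gives (i).

For the mean, put $F(t)=\chi_{ab}(z+td_\pm)\,\nu^T(z+td_\pm)\,g(t,z)$ and

$$S(z)=h^{-\beta}\int K\big((\xi+\lambda_\pm t)/h\big)\,|t|^\beta F(t)\,dt .$$

On $t>0$ the function $F$ has Hölder norm at most $CM$. Thus $F(t)=\sum_{j<\gamma}F_jt^j+O(Mt^\gamma)$ with $|F_j|\le CM$. If $|\xi|\le h/2$, only $0<t\le3h$ contributes, and a change of variable gives

$$S(z)=\sum_{0\le j<\gamma}F_j\,\lambda_+^{-(\beta+j+1)}h^{j+1}\int K(r)(r-\xi/h)^{\beta+j}dr+O(\|K\|_\infty Mh^{1+\gamma}).\tag{11}$$

If $|\xi|>h/2$, then $|S(z)|\le C\|K\|_\infty Mh(|\xi|/h)^\beta$.

Take $K=K_\beta$. By (3), the integral in (11) is $\xi/h+O(\xi^2/h^2)$ for $j=0$, and $O(\xi^2/h^2)$ for $j\ge1$. So for all $z$,

$$|S(z)-F_0\xi|\le CM\big\{h^{1+\gamma}+\delta|\xi|+\xi^2/h+h(|\xi|/h)^{\beta+2}\big\}.$$

The right side has $\mu$-integral at most $C(h^{1+\gamma}+\delta^2/h)$.

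Let $\chi^*_{ab}$ be $\chi_{ab}$ computed from the true vectors, and put

$$\Sigma=\int zz^T\,\chi^*_{ab}(z)\,g(0+,z)\,d\mu .$$

Since $\chi^*_{ab}=1$ on $Z$, Assumption B gives the stated properties of $\Sigma$. Since $\chi$ is Lipschitz, $\int F_0\xi\,d\mu=\nu^T\Sigma(v-v^*_{ab})+O(\delta^2)$. This proves (ii).

For (iii), take $\nu=e_0$. The same two cases give

$$\Big|S(z)/h-F_0\int K(r)r^\beta dr\Big|\le C\|K\|_\infty\big\{h^{\min(\gamma,1)}+|\xi|/h+(|\xi|/h)^{\beta+1}\big\}.$$

Integrate, and use $\int F_0\,d\mu=\Sigma_{00}+O(\delta)$. $\square$

**Proof of Lemma 2.** Fix a pair and drop its subscripts. Choose $\tau\le1$ so that the eigenvalues of $\tau\Sigma$ on $v^{*\perp}$ lie in $[c_0,1]$, for a constant $c_0>0$. For admissible bandwidths, Lemma 3(ii) gives

$$\|E\psi-\Sigma(v-v^*)\|\le C\varepsilon\delta ,\tag{12}$$

where $C$ does not depend on $\varepsilon$.

*Noise.* Put $I=\sum_{h\in\mathcal H}h^{\beta-1}$. In all three cases the summands are equal, and $\delta^2I\asymp\omega(\delta)$ for fixed $\varepsilon$ and small $\delta_0$. The functions $\psi_h$, $h\in\mathcal H$, have disjoint supports, and $h\ge\delta$. Lemma 3(i) therefore gives

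$$E|\nu^T\psi|^q\le C^qq!\sum_{h\in\mathcal H}h^{\beta+1}(Ih)^{-q}\le C^qq!\,I^{-1}(I\delta)^{-(q-2)}\qquad(q\ge2).$$

Apply Bernstein's inequality to $1/2$-nets of the unit spheres on all sets of at most $m'+m+1$ coordinates. These nets have $e^{CD}$ points in total. Except with probability $Ce^{-cN\omega(\delta)}$, the restriction of $(P_N-P)\psi$ to every such set has norm at most $\varepsilon\delta$.

*Contraction.* Let $\tilde v=v-\tau P_N\psi$. The component of $v-v^*$ along $v^*$ has length at most $\delta^2/2$. So on each of these coordinate sets, $\tilde v-v^*$ has norm at most

$$r=(1-c_0+C\varepsilon+\delta)\delta .$$

Let $S$ be the retained set and $S^*$ the support of $v^*$, with $m'\ge m+1$. Every coordinate of $\tilde v$ in $S^*\setminus S$ is no larger in absolute value than every coordinate in $S\setminus S^*$. Hence

$$\|\tilde v_{S^*\setminus S}\|\le\sqrt{(m+1)/m'}\;\|\tilde v_{S\setminus S^*}\|\le r\sqrt{(m+1)/m'} .$$

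The thresholded vector is thus within $r'=(1+\sqrt{(m+1)/m'})\,r$ of $v^*$. After normalization it is within $r'/\sqrt{1-r'}$.

Choose $\varepsilon$ small, $m'/m$ large, and then $\delta_0$ small. The last bound is then at most $\rho\delta$ with $\rho=1-c_0/2$. Step 3 accepts this vector. A union bound over the pairs finishes the case of known $\beta$.

*Unknown $\beta$.* Divide the polynomial of Section 2.3 by $H^{\beta+1}$. By Lemma 3(i) and Bernstein's inequality, its coefficients are within $\delta/H$ of their means, except with probability $Ce^{-cN\omega(\delta)}$. By Lemma 3(iii) and (2), they then converge uniformly, as $\delta_0\to0$, to those of

$$\Sigma_{00}\int K_0(t)t^\beta dt\ \prod_{0\le j<\gamma}(\alpha+j-\beta).$$

This polynomial has simple real roots, the largest of which is $\beta$. By Lemma 3(ii), the value of the empirical polynomial at $\beta$ is $O(\delta/H)$. Hence $|\hat\beta-\beta|\le C\delta/H$, where $C$ does not depend on $\varepsilon$.

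Condition on $\hat\beta$. The bandwidth $h=\varepsilon H$ is admissible for small $\delta_0$. By Lemma 3(i) with $q=1$, replacing $K_\beta$ by $K_{\hat\beta}$ changes $E\psi$ by at most $Ch|\hat\beta-\beta|\le C\varepsilon\delta$. The additional factor $h^{\beta-\hat\beta}$ tends to 1 as $\delta_0\to0$. So (12) and the moment bounds remain valid, and the preceding argument applies. $\square$

**Proof of Lemma 4.** Let $W$ be the supremum, and let $\zeta_i$ be independent random signs. Use symmetrization and the contraction inequality for convex increasing functions (Ledoux and Talagrand 1991, Theorem 4.12). For $0<\lambda\le1$ they give

$$Ee^{\lambda nW/(4r)}\le E\exp\Big(\lambda\max_j\Big|\sum_i\zeta_iX_i^{(j)}1_{\mathcal A}(X_i,Y_i)\Big|\Big)\le2(p+1)e^{Cn\pi\lambda^2}.$$

The last step uses $\cosh(\lambda x)\le1+\lambda^2e^{|x|}$. Apply Markov's inequality with $\lambda=c\epsilon$. $\square$

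**Proof of Lemma 5.** (i) Only $0<|\xi|\le\xi_0$ needs proof. For small $\xi_0$ we have $\Psi_\xi'\in[1/2,3/2]$, $\Psi_\xi(\xi)=0$ and $\Psi_\xi(\pm1)=\pm1$. The ratio in question is a constant multiple of

$$G(t)=\Big(1+\frac{\xi\{1-\varphi(t/h)\}}{t-\xi}\Big)^\beta\,\Psi_\xi'(t).$$

The expression in parentheses is $\Psi_\xi(t)/(t-\xi)\in[1/2,3/2]$, so $G\ge c$. The function $G$ equals 1 for $|t|\le h$, and $|t-\xi|\ge h/2$ elsewhere. Hence the $j$th derivative of $G-1$ is $O(|\xi|h^{-1-j})=O(h^{\gamma-j})$ for $j\le\lceil\gamma\rceil$. Interpolating between the last two orders gives the Hölder bound.

(ii) Let $f_\xi$ be the density of $Q_\xi$ on $\mathbb R\times\{\pm1\}$. Let $R_\delta$ have density proportional to $f_0+f$, where $f(t,\pm1)=\delta^\beta(1+|t|/\delta)^{-2}$. The total mass of $f$ is $4\delta^{\beta+1}\le4\omega(\delta)$. The inequality $\mathrm{KL}\le\log(1+\chi^2)$ gives

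$$\mathrm{KL}(Q_\xi\|R_\delta)\le C\delta^{\beta+1}+2\int\frac{(f_\xi-f_0)^2}{f_0+f}.$$

Suppose $|\xi|\le\xi_0$. On $|t|\le2|\xi|$ both densities are at most $C|\xi|^\beta$. Keeping only $f$ in the denominator bounds this part by

$$C|\xi|^{2\beta+1}\delta^{-\beta}(1+|\xi|/\delta)^2\le C\delta^{\beta+1}(1+|\xi|/\delta)^{2\beta+3}.$$

On $2|\xi|<|t|\le2h$ the labels agree and $|q_\xi-q_0|\le C|\xi||t|^{\beta-1}$. Keeping only $f_0$ bounds this part by

$$C\xi^2\int_{2|\xi|}^{2h}t^{\beta-2}\,dt\le C\omega(|\xi|)\le C\omega(\delta)(1+|\xi|/\delta)^{\beta+2}.$$

For $|t|>2h$ the densities coincide.

If $|\xi|>\xi_0$, both densities are bounded and supported on intervals of length 2 inside $|t|\le1+|\xi|$. The integral is then at most $C\delta^{-\beta}(1+|\xi|/\delta)^2\le C\delta^{\beta+1}(1+|\xi|/\delta)^{2\beta+3}$. $\square$

## References

[1] Abramovich, F., Grinshtein, V. and Levy, T. (2021) Multiclass classification by sparse multinomial logistic regression. *IEEE Transactions on Information Theory*, **67**, 4637–4646.

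[2] Alquier, P., Cottet, V. and Lecué, G. (2019) Estimation bounds and sharp oracle inequalities of regularized procedures with Lipschitz loss functions. *Annals of Statistics*, **47**, 2117–2144.

[3] Audibert, J.-Y. and Tsybakov, A. B. (2007) Fast learning rates for plug-in classifiers. *Annals of Statistics*, **35**, 608–633.

[4] Awasthi, P., Balcan, M.-F., Haghtalab, N. and Urner, R. (2015) Efficient learning of linear separators under bounded noise. *Conference on Learning Theory*.

[5] Awasthi, P., Balcan, M.-F. and Long, P. M. (2017) The power of localization for efficiently learning linear separators with noise. *Journal of the ACM*, **63**.

[6] Ben-David, S., Lu, T., Pál, D. and Sotáková, M. (2009) Learning low density separators. *Artificial Intelligence and Statistics*.

[7] Castelli, V. and Cover, T. M. (1995) On the exponential value of labeled samples. *Pattern Recognition Letters*, **16**, 105–111.

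[8] Diakonikolas, I., Ma, M., Ren, L. and Tzamos, C. (2025) Statistical query hardness of multiclass linear classification with random classification noise. arXiv:2502.11413.

[9] Hall, P. (1982) On estimating the endpoint of a distribution. *Annals of Statistics*, **10**, 556–568.

[10] Horowitz, J. L. (1992) A smoothed maximum score estimator for the binary response model. *Econometrica*, **60**, 505–531.

[11] Jain, P., Tewari, A. and Kar, P. (2014) On iterative hard thresholding methods for high-dimensional M-estimation. *Neural Information Processing Systems*, **27**.

[12] Ledoux, M. and Talagrand, M. (1991) *Probability in Banach Spaces*, Springer, Berlin.

[13] Massart, P. (2007) *Concentration Inequalities and Model Selection*, Springer, Berlin.

[14] Massart, P. and Nédélec, É. (2006) Risk bounds for statistical learning. *Annals of Statistics*, **34**, 2326–2366.

[15] Peng, B., Wang, L. and Wu, Y. (2016) An error bound for $L_1$-norm support vector machine coefficients in ultra-high dimension. *Journal of Machine Learning Research*, **17**.

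[16] Smith, R. L. (1985) Maximum likelihood estimation in a class of nonregular cases. *Biometrika*, **72**, 67–90.

[17] Steinwart, I. and Scovel, C. (2007) Fast rates for support vector machines using Gaussian kernels. *Annals of Statistics*, **35**, 575–607.

[18] Stojanovic, S., Donhauser, K. and Yang, F. (2022) Tight bounds for maximum $\ell_1$-margin classifiers. arXiv:2212.03783.

[19] Wang, L. and Shen, X. (2007) On $L_1$-norm multiclass support vector machines: methodology and theory. *Journal of the American Statistical Association*, **102**, 583–594.

[20] Weston, J. and Watkins, C. (1999) Support vector machines for multi-class pattern recognition. *European Symposium on Artificial Neural Networks*.

[21] Woodroofe, M. (1972) Maximum likelihood estimation of a translation parameter of a truncated distribution. *Annals of Mathematical Statistics*, **43**, 113–122.

[22] Zhang, C., Shen, J. and Awasthi, P. (2020) Efficient active learning of sparse halfspaces with arbitrary bounded noise. *Neural Information Processing Systems*, **33**.
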